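# Exact Distributed Sparse Recovery With Byzantine Agents via a Projection Neurodynamic Approach

Claude

*Autonomous unpublished manuscript*

**Abstract**—Basis Pursuit (BP) can be solved by a $p\times q$ grid of agents, each storing one block of the measurement matrix. The existing neurodynamic approach for this partition needs every agent to be reliable. We propose an approach that stays exact when a fixed, unknown set of agents is Byzantine, i.e., sends arbitrary signals. It uses projections, fixed gains and decreasing smoothing parameters. We assume undirected row and column graphs in which each honest agent's link weight to Byzantine agents is below one third of the algebraic connectivity. For gains above explicit thresholds, we prove global convergence under one inequality on the data. For a single target point, the non-strict form of this inequality is necessary for the approach. Without faults, it holds for every feasible BP problem once the penalty gain is large enough. We then treat Gaussian matrices with $O(s\ln(en/s))$ rows and equal blocks of at least logarithmic height. Under explicit bounds on the faults per neighborhood and per block column, all $s$-sparse signals are recovered exactly, with high probability, even if faults occur in any fixed fraction below one half of the block rows. No algorithm attains one half. With complete row and column graphs and square blocks, any $p/100$ agents may be Byzantine. The recovery is also stable under measurement noise.

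**Index Terms**—Distributed computation, neurodynamic approach, sparse recovery, Byzantine agents, global convergence.

## I. INTRODUCTION

Imaging devices and sensor networks often observe a signal $x\in\mathbb R^n$ through a few linear measurements $b=Ax\in\mathbb R^m$. If $x$ is known to be sparse, it is natural to solve

$$\min\|x\|_0,\quad\text{s.t. }Ax=b.\tag{1}$$

Since (1) is intractable in general, one turns to the convex Basis Pursuit (BP) problem [2]

$$\min\|x\|_1,\quad\text{s.t. }Ax=b.\tag{2}$$

Neurodynamic approaches solve (2) by a differential equation suited to parallel hardware. Liu and Wang [3] gave centralized projection networks. Distributed ones are known when $A$ is split by rows or by columns [4], including a finite-time solver for the row partition [5]. Zhao, Liao, Zhou and He [1] split $A$ in both directions. Their main result [1, Theorem 2] states that their approach, DCPNA-B, converges globally to a solution of (2) if the blocks have full row rank and the row and column graphs are undirected and connected. Ozaslan, Patrinos and Jovanović [6] later proved semi-global exponential stability of a multi-block primal-dual flow for a class of problems containing (2).

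These results assume that all agents follow the prescribed dynamics. In DCPNA-B, one agent that adds a vector $w$ to its share of the observations changes an equilibrium equation to $A_ix=b_i+w$. It can therefore move the equilibria arbitrarily far.

Agents that may behave arbitrarily are called Byzantine [7]. Total-variation penalties [8], [9] and clipped or trimmed gossip [10] limit their influence. For heterogeneous data, however, the guarantees of these methods give only a neighborhood of the solution. Exact convergence is known under redundancy of the costs [11], in particular for smooth, strongly convex problems on complete graphs [12]. Exact estimation is also known when only measurements are corrupted and the computation is reliable [13], [14]. The closest sparse recovery result is that of Karmalkar and Price [14]. Their centralized decoder tolerates any fraction below about $0.239$ of corrupted Gaussian measurements.

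The block partition raises two difficulties that these works do not address. First, no agent can evaluate even its own row's residual, so one Byzantine agent can mislead all honest agents in that row. Second, a block row may contain far fewer measurements than the signal has nonzero entries, so the agents cannot vote on locally recovered signals.

In this paper we extend the convergence theorem of [1] to networks with Byzantine agents. To our knowledge, this is the first exact recovery guarantee for block-partitioned BP in that setting. The contributions are as follows.

- We propose a resilient distributed projection neurodynamic approach (RDPNA). Under a graph condition and explicit gain conditions, a single inequality on the data guarantees global convergence against all Byzantine messages. For a single target point, its non-strict form is necessary for RDPNA (Theorem 1).
- Without faults, RDPNA solves every feasible BP problem on connected graphs, with no rank or uniqueness assumption, if its gains exceed explicit thresholds (Corollary 1).
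- For Gaussian matrices with $O(s\ln(en/s))$ rows, RDPNA tolerates faults in any fixed fraction below $1/2$ of the block rows. This needs blocks of at least logarithmic height and bounds on the concentration of the faults (Theorem 2). No algorithm attains $1/2$ (Theorem 3).

Several ingredients are borrowed. Links of bounded influence come from [8], [9], and the comparison of algebraic connectivity with Byzantine link weight appears in [10]. Residuals are tracked by a smoothed form of the sign protocol in [15]. Decreasing smoothing parameters and saturation levels are used in [16], [13]. That a sharp minimum survives bounded subgradient errors is shown in [17]. The Gaussian estimate follows the pattern of [14], and the lower bound is an indistinguishability argument as in [7], [11].

Section II collects preliminaries, and Section III formulates the problem. Section IV presents RDPNA and its convergence. Section V treats Gaussian measurements, and Section VI concludes.

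## II. PRELIMINARIES

### A. Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\sigma^+_{\min}(A)$ for the least nonzero singular value of $A$. The number $\sigma_s(x)$ is the $L_1$-norm of $x$ after its $s$ entries of largest magnitude are removed. Sums over $\{u,v\}$ run over unordered pairs. Differential relations hold almost everywhere.

### B. Projection Operators

Let $P$ be the projection onto the Euclidean unit ball of $\mathbb R^d$, and $Q$ the projection onto $[-1,1]^d$. Both are odd, monotone and 1-Lipschitz.

**Lemma 1:** For $a,a'\in\mathbb R^d$ and $\epsilon>0$,

$$\langle P(a/\epsilon),a-a'\rangle\ge\|a\|-\|a'\|-\epsilon/4,\tag{3a}$$

$$\langle Q(a/\epsilon),a-a'\rangle\ge\|a\|_1-\|a'\|_1-d\epsilon/4.\tag{3b}$$

*Proof:* We have $\langle P(a/\epsilon),a\rangle=\min\{\|a\|,\|a\|^2/\epsilon\}\ge\|a\|-\epsilon/4$ and $\langle P(a/\epsilon),a'\rangle\le\|a'\|$. This gives (3a). Applying (3a) to each coordinate gives (3b). ■

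### C. Graph Theory

An undirected graph with weights $a_{uv}=a_{vu}\ge0$ has algebraic connectivity at least 1 if

$$\sum_{\{u,v\}}a_{uv}(\zeta_u-\zeta_v)^2\ge\sum_v\zeta_v^2\qquad\text{whenever }\sum_v\zeta_v=0.$$

Every connected graph has this property after its weights are rescaled. A single vertex has it trivially.

**Lemma 2:** Consider such a graph with $N$ vertices. Let $H$ be a nonempty vertex set in which each vertex has total weight at most $\phi<1$ to vertices outside $H$. Then $|H|\ge(1-\phi)N$. Moreover, any vectors $z_v$, $v\in H$, with mean $\bar z$ satisfy

$$\sum_{\{u,v\}\subseteq H}a_{uv}\|z_u-z_v\|\ge\frac{1-\phi}{2}\sum_{v\in H}\|z_v-\bar z\|.\tag{4}$$

*Proof:* Taking $\zeta=\mathbf 1_H-|H|/N$ gives $\phi|H|\ge|H|(N-|H|)/N$, which is the first claim.

For $U\subseteq H$, take $\zeta=\mathbf 1_U-|U|/|H|$ on $H$ and $\zeta=0$ elsewhere. Links leaving $H$ contribute at most $\phi\sum_v\zeta_v^2$. Hence

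$$\sum_{u\in U,\ v\in H\setminus U}a_{uv}\ge(1-\phi)\frac{|U|\,|H\setminus U|}{|H|}.$$

Fix a vector $g$, apply this to $U=\{v\in H:\langle g,z_v\rangle>t\}$, and integrate over $t\in\mathbb R$. The result is

$$\sum_{\{u,v\}\subseteq H}a_{uv}|\langle g,z_u-z_v\rangle|\ge\frac{1-\phi}{|H|}\sum_{\{u,v\}\subseteq H}|\langle g,z_u-z_v\rangle|.$$

Averaging over a standard Gaussian $g$ replaces the absolute values by Euclidean norms. Finally, $\sum_v\|z_v-\bar z\|\le\frac2{|H|}\sum_{\{u,v\}\subseteq H}\|z_u-z_v\|$. ■

### D. A Comparison Lemma

**Lemma 3:** Let $Z\ge0$ be locally absolutely continuous, and suppose that $\frac12\frac{d}{dt}Z^2\le-cZ+B(t)$ for $t\ge t_0$. Here $c>0$, and $B>0$ is continuously differentiable with $\dot B\ge-c^2/8$. Then $Z(t)\le2B(t)/c$ for $t\ge t_0+4Z(t_0)/c$.

*Proof:* Where $Z>2B/c$, we have $\dot Z\le-c/2$, and so $\frac d{dt}(Z-2B/c)\le-c/4$. Thus $Z-2B/c$ becomes nonpositive by the stated time and cannot become positive again. ■

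## III. BLOCK-PARTITIONED BP WITH BYZANTINE AGENTS

As in [1], split $A$ into blocks $A_{ij}\in\mathbb R^{m_i\times n_j}$, $1\le i\le p$, $1\le j\le q$. Write $A_i=(A_{i1},\dots,A_{iq})$, and split $x$ and $b$ accordingly. Agent $v=(i,j)$ knows $A_v=A_{ij}$ and a share $b_v=b_{ij}$, where $\sum_jb_{ij}=b_i$. Its task is to find the block $x_j$.

A fixed, unknown set $\mathcal B$ of agents is *Byzantine*, and the others are *honest*. Byzantine agents may collude, know all data and states, and send different signals to different neighbors. We require only that these signals be measurable in time. Each link weight is applied by the receiving agent.

**Assumption 1:** The agents of each row, and those of each column, communicate over a fixed undirected graph with algebraic connectivity at least 1.

**Assumption 2:** Each column contains an honest agent. In each row or column graph, the links from an honest agent to Byzantine agents have total weight at most $\phi$, where $0\le\phi<1/3$.

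For $\mathcal B=\emptyset$, these are the connectivity hypotheses of [1], up to scaling of the weights. We use the following notation.

- $\bar A>0$ is an upper bound on all $\|A_{ij}\|$, and $\Delta$ is the largest weighted degree in the column graphs.
- Column $j$ has $f_j$ Byzantine agents and $p_j=p-f_j$ honest ones. The links between the two groups have total weight $c_j\le\Delta f_j$.
- $I$ is the set of *compromised* rows, those containing a Byzantine agent.
- $\tilde A_i$ is $A_i$ with the blocks of Byzantine agents replaced by zero.

Lemma 2 gives $p_j\ge2p/3$. Hence the norm $\|h\|_*=(\sum_jp_j\|h_j\|^2)^{1/2}$ satisfies $\frac23p\|h\|^2\le\|h\|_*^2\le p\|h\|^2$.

For gains $\tau,\gamma>0$, define

$$J(x)=\sum_jp_j\|x_j\|_1+\tau\sum_{i\notin I}\|A_ix-b_i\|,\tag{5}$$

$$W(h)=\tau\sum_{i\in I}\|\tilde A_ih\|+\gamma\sum_jc_j\|h_j\|.\tag{6}$$

The function $J$ is the penalized objective that the honest agents can still evaluate. The function $W$ will bound the work that Byzantine agents can do along a displacement $h$. Both serve only in the analysis.

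**Definition 1:** Let $\rho>0$ and $\theta\ge0$. A nonempty compact convex set $X\subset\mathbb R^n$ is *$(\rho,\theta)$-resilient* if

$$J(x)-J(z)-W(x-z)\ge\rho\|x-z\|-\theta\tag{7}$$

for all $x\in\mathbb R^n$, where $z$ is the point of $X$ nearest to $x$ in $\|\cdot\|_*$.

Without faults, (7) places no restriction on the data.

**Lemma 4:** Let $\mathcal B=\emptyset$, $A\ne0$, $b\in\operatorname{range}A$ and $\tau\ge p(1+\sqrt n/\sigma^+_{\min}(A))$. Then the solution set $X^*$ of (2) is $(\rho,0)$-resilient for some $\rho>0$.

*Proof:* Let $\ell$ be the optimal value. By linear programming duality, there is $\lambda^*\in\operatorname{range}A$ with $\|A^T\lambda^*\|_\infty\le1$ and $b^T\lambda^*=\ell$. Thus $\|\lambda^*\|\le\sqrt n/\sigma^+_{\min}(A)$ and

$$\|x\|_1-\ell\ge-\|\lambda^*\|\,\|Ax-b\|.$$

Considering the two signs of $\|x\|_1-\ell$ separately, we obtain for $z\in X^*$

$$J(x)-J(z)\ge p\big(\max\{\|x\|_1-\ell,0\}+\|Ax-b\|\big).$$

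Hoffman's theorem [18] bounds the distance to a nonempty polyhedron by a constant times the violation of its defining linear constraints. The set $X^*$ is defined by $Ax=b$ and $u^Tx\le\ell$ for $u\in\{\pm1\}^n$. Hence the right side is at least $\rho\operatorname{dist}(x,X^*)$ for some $\rho>0$. Since $W=0$ and $\|\cdot\|_*=\sqrt p\,\|\cdot\|$, (7) follows. ■

## IV. RESILIENT DISTRIBUTED PROJECTION NEURODYNAMIC APPROACH

### A. The Approach

Each honest agent $v=(i,j)$ has states $x_v\in\mathbb R^{n_j}$ and $y_v\in\mathbb R^{m_i}$. It runs the following system, which we call RDPNA:

$$\begin{cases}
r_v=A_vx_v-b_v+y_v,\qquad\lambda_v=\tau P(r_v/\varepsilon),\\[2pt]
\dot x_v=-Q(x_v/\varepsilon)-A_v^T\lambda_v-\gamma\displaystyle\sum_{u\in\text{column }j}a_{uv}P\big((x_v-x_u)/\varepsilon\big),\\[2pt]
\dot y_v=-\Gamma\displaystyle\sum_{u\in\text{row }i}a_{uv}P\big((r_v-r_u)/\delta\big).
\end{cases}\tag{8}$$

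For a Byzantine neighbor $u$, the symbols $x_u$ and $r_u$ stand for whatever $u$ sends to $v$. The initial values $x_v(0)$ are arbitrary. In each uncompromised row we require $\sum_jy_{ij}(0)=0$, which holds if all agents start from $y_v(0)=0$.

Put $\chi=(1-3\phi)/2$ and $M=\max_j\sqrt{n_j}+\tau\bar A+\gamma\Delta$. The gains must satisfy

$$\chi\gamma>\tau\bar A,\qquad\chi\Gamma>\bar AM.\tag{9}$$

The smoothing parameters $\varepsilon(t),\delta(t)$ are positive and continuously differentiable on an interval $[0,T_\infty)$, with $T_\infty\le\infty$. We call such a schedule *$\mu$-slow* if

$$\dot\varepsilon\ge-\mu,\qquad\dot\delta\ge-\mu,\qquad\delta\le\mu\varepsilon.\tag{10}$$

The main example is the exponential schedule

$$\varepsilon(t)=e^{-\alpha t},\qquad\delta(t)=e^{-2\alpha t},\qquad\alpha>0.\tag{11}$$

For every $\mu>0$, it satisfies (10) from some time on.

**Lemma 5:** For any measurable Byzantine messages, (8) has a unique absolutely continuous solution on $[0,T_\infty)$. It satisfies $\|\dot x_v\|\le M$, and $\|\dot y_v\|$ is bounded by $\Gamma$ times the weighted row degree of $v$. In each uncompromised row, $\sum_jy_{ij}(t)=0$.

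*Proof:* The right side of (8) is measurable in $t$ and obeys the stated bounds. On compact time intervals it is Lipschitz in the state. Carathéodory's theorem gives existence and uniqueness. The row sum is conserved because $P$ is odd and the weights are symmetric. ■

### B. Convergence Analysis

Throughout this subsection, Assumptions 1, 2 and (9) hold. The letter $C$ denotes positive constants that may change from line to line. They depend only on $A$, the graphs, the gains, $\phi$ and, when it is present, $\rho$. In particular, they do not depend on the initial state, the schedule or the Byzantine messages.

Let $\bar x_j$ be the mean of $x_v$ over the honest agents of column $j$, and let $\bar x=(\bar x_j)_j$. Let $\bar r_i$ be the mean of $r_v$ over the honest agents of row $i$, and put $\bar\lambda_i=\tau P(\bar r_i/\varepsilon)$. If row $i$ has no honest agent, put $\bar\lambda_i=0$. Finally, let

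$$R_0=1+\max_{v\notin\mathcal B}\big(\|x_v(0)\|+\|y_v(0)\|+\|b_v\|\big).$$

The first step shows that honest agents agree, even in compromised rows.

**Lemma 6:** There are $\mu>0$ and $C$ such that, for every $\mu$-slow schedule, every honest $v=(i,j)$ and $t\ge CR_0$,

$$\|x_v-\bar x_j\|\le C\varepsilon,\qquad\|\lambda_v-\bar\lambda_i\|\le C\delta/\varepsilon.\tag{12}$$

*Proof:* The honest agents $H$ of a column or a row obey an equation of the form

$$\dot z_v=-F(t,z_v)+g_v-k\sum_ua_{uv}P\big((z_v-z_u)/\epsilon\big),\qquad\|g_v\|\le D,$$

where $F(t,\cdot)$ is monotone and common to all of them.

- For a column, take $z=x$, $F=Q(\cdot/\varepsilon)$, $g_v=-A_v^T\lambda_v$ and $(k,\epsilon,D)=(\gamma,\varepsilon,\tau\bar A)$.
- For a row, take $z=r$, $F=0$, $g_v=A_v\dot x_v$ and $(k,\epsilon,D)=(\Gamma,\delta,\bar AM)$.

In both cases $\chi k>D$ by (9).

Let $Z^2=\sum_{v\in H}\|z_v-\bar z\|^2$ and $S=\sum_{v\in H}\|z_v-\bar z\|\ge Z$. Then $\frac12\frac d{dt}Z^2=\sum_{v\in H}\langle z_v-\bar z,\dot z_v\rangle$. The term with $F$ contributes

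$$-\sum_{v\in H}\langle z_v-\bar z,F(t,z_v)-F(t,\bar z)\rangle\le0.$$

The inputs $g_v$ and the Byzantine links contribute at most $(D+k\phi)S$. By (3a) and (4), the honest links contribute

$$-k\sum_{\{u,v\}\subseteq H}a_{uv}\big\langle P((z_v-z_u)/\epsilon),z_v-z_u\big\rangle\le-k\frac{1-\phi}2S+C\epsilon.$$

Therefore $\frac12\frac d{dt}Z^2\le-(\chi k-D)Z+C\epsilon$. Since $Z(0)\le CR_0$, Lemma 3 gives $Z\le C\epsilon$ for $t\ge CR_0$ if $\mu$ is small enough. For columns this is the first bound in (12). For rows it gives $\|r_v-\bar r_i\|\le C\delta$, and the second bound follows because $P$ is 1-Lipschitz. ■

Links between honest agents cancel when (8) is summed over a column. Hence

$$p_j\dot{\bar x}_j=-\sum_{\text{honest }v\text{ in column }j}\big(Q(x_v/\varepsilon)+A_v^T\lambda_v\big)+d_j,\qquad\|d_j\|\le\gamma c_j,$$

where $d_j(t)$ collects the terms from Byzantine links.

**Lemma 7:** At almost every time at which (12) holds, every fixed $z\in\mathbb R^n$ satisfies, with $h=\bar x-z$,

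$$\frac12\frac d{dt}\|h\|_*^2\le J(z)-J(\bar x)-\sum_{i\in I}\langle\bar\lambda_i,\tilde A_ih\rangle+\sum_j\langle d_j,h_j\rangle+C\varepsilon+C\frac\delta\varepsilon\|h\|.\tag{13}$$

*Proof:* The left side equals $\sum_j\langle p_j\dot{\bar x}_j,h_j\rangle$. By (3b) and (12), each honest $v=(i,j)$ satisfies

$$\langle Q(x_v/\varepsilon),h_j\rangle\ge\|\bar x_j\|_1-\|z_j\|_1-C\varepsilon.$$

Replacing every $\lambda_v$ by $\bar\lambda_i$ costs at most $C(\delta/\varepsilon)\|h\|$. After this replacement, row $i$ contributes $-\langle\bar\lambda_i,\tilde A_ih\rangle$.

For $i\notin I$, we have $\tilde A_i=A_i$, and Lemma 5 gives $q\bar r_i=\sum_jA_{ij}x_{ij}-b_i$. Hence $\|q\bar r_i-(A_i\bar x-b_i)\|\le C\varepsilon$. Apply (3a) with $a=q\bar r_i$, $a'=A_iz-b_i$ and $\epsilon=q\varepsilon$ to get

$$\langle\bar\lambda_i,A_ih\rangle\ge\tau\big(\|A_i\bar x-b_i\|-\|A_iz-b_i\|\big)-C\varepsilon.$$

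Adding these estimates gives (13). ■

Below, $\hat x(t)\in\mathbb R^n$ denotes any vector assembled from the states $x_v(t)$ of one honest agent in each column.

**Theorem 1:** Suppose that Assumptions 1, 2 and the gain conditions (9) hold.

i) Let $X$ be $(\rho,\theta)$-resilient, and put $R=R_0+\max_{z\in X}\|z\|$. There are $\mu>0$ and $C$ such that, for every $\mu$-slow schedule, every initial state allowed in (8) and all Byzantine messages,

$$\operatorname{dist}(\hat x(t),X)\le\frac{5\theta}\rho+C\varepsilon(t),\qquad CR\le t<T_\infty.\tag{14}$$

ii) For a $(\rho,\theta)$-resilient $X$ and the schedule (11) with any $\alpha>0$, the bound in (14) holds for all sufficiently large $t$. In particular, if $\theta=0$, the honest estimates converge to $X$ globally and exponentially.

iii) Conversely, let $x^\circ\in\mathbb R^n$, and suppose that $J(x')-J(x^\circ)-W(x'-x^\circ)<0$ for some $x'$. Under (11), there is a Byzantine strategy for which $\bar x(t)$ does not converge to $x^\circ$ from any allowed initial state.

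*Proof:*

For i): Let $z(t)$ be the point of $X$ nearest to $\bar x(t)$ in $\|\cdot\|_*$. Put $h=\bar x-z$ and $Z=\|h\|_*$. The squared distance to a closed convex set is continuously differentiable, and its derivative is computed with the nearest point held fixed. Thus (13) bounds $\frac12\frac d{dt}Z^2$ for $t\ge T_1=CR_0$.

The two sums in (13) total at most $W(h)$. By (7) and (10), for small $\mu$,

$$\frac12\frac d{dt}Z^2\le-(\rho-C\mu)\|h\|+\theta+C\varepsilon\le-\frac\rho{2\sqrt p}Z+\theta+C\varepsilon.$$

Lemma 5 gives $Z(T_1)\le CR$. After decreasing $\mu$ if needed, Lemma 3 yields $Z\le4\sqrt p(\theta+C\varepsilon)/\rho$ for $t\ge CR$. Since $\|h\|\le\sqrt{3/(2p)}\,Z$ and $4\sqrt{3/2}<5$, this and (12) prove (14).

For ii): Choose a time after which (11) satisfies (10). By Lemma 5, the state at that time is an allowed initial state. Apply i) from that time. Note that (12) and (13) also hold for all large $t$.

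For iii): Put $g=x'-x^\circ$. Let $w_j=g_j/\|g_j\|$, and for $i\in I$ let $e_i=-\tilde A_ig/\|\tilde A_ig\|$, with the convention $0/0=0$. Every Byzantine agent sends $x_v+\varepsilon w_j$ to each honest column neighbor $v$, and $r_v+\delta e_i$ to each honest row neighbor $v$. Then $d_j=\gamma c_jw_j$.

Suppose that $\bar x\to x^\circ$. By (12), all honest $x_v$ are bounded. If $e_i\ne0$, row $i$ contains an honest agent. Since the row is connected, it has a link between an honest and a Byzantine agent. The sum of the honest $y_v$ in that row therefore has constant derivative, equal to a positive multiple of $e_i$. Hence $\bar r_i(t)/t$ tends to a positive multiple of $e_i$, and $\bar\lambda_i\to\tau e_i$.

Apply (13) with $z=x'$, so that $h\to-g$. Its right side tends to $J(x')-J(x^\circ)-W(g)<0$. This forces $\|h\|_*^2\to-\infty$, a contradiction. ■

The next corollary recovers the convergence statement of [1, Theorem 2] for RDPNA.

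**Corollary 1:** Let $\mathcal B=\emptyset$, $A\ne0$ and $b\in\operatorname{range}A$. Suppose that Assumption 1 holds, that $\tau\ge p(1+\sqrt n/\sigma^+_{\min}(A))$, and that (9) holds with $\phi=0$. Under (11), each trajectory has a solution $x^*$ of (2) such that $\|x_{ij}(t)-x_j^*\|=O(e^{-\alpha t/2})$ for all $i,j$.

*Proof:* By Lemma 4 and Theorem 1, $\bar x$ is bounded and $\operatorname{dist}(\bar x(t),X^*)=O(e^{-\alpha t})$. Every $z\in X^*$ minimizes $J$. Integrating (13) therefore gives, for large $t$ and all $t'\ge t$,

$$\|\bar x(t')-z\|^2\le\|\bar x(t)-z\|^2+O(e^{-\alpha t}),$$

uniformly in $z\in X^*$. Taking $z$ nearest to $\bar x(t)$ shows that $\|\bar x(t')-\bar x(t)\|=O(e^{-\alpha t/2})$. Thus $\bar x$ converges at this rate to a point of $X^*$, and (12) completes the proof. ■

Under (11), the velocities stay bounded but the slopes in (8) grow. Growing slopes can be avoided if a bound on $R$ is known.

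**Corollary 2:** In Theorem 1 i), let $\theta=0$ and take $\mu\le1$. Use $\varepsilon(t)=\varepsilon_0e^{-\mu t}$ and $\delta=\mu\varepsilon$ with $\varepsilon_0>\mu CR$, and multiply both derivatives in (8) by $\varepsilon(t)$. The resulting system is globally Lipschitz in the state, uniformly in time. For all Byzantine messages, $\hat x(t)$ converges to a point of $X$ with error $O(e^{-\mu t})$.

*Proof:* The maps $a\mapsto\varepsilon P(a/\varepsilon)$ and $a\mapsto\varepsilon Q(a/\varepsilon)$ are 1-Lipschitz, and $a\mapsto\varepsilon P(a/\delta)$ is $1/\mu$-Lipschitz. This proves the first claim.

Put $T_\infty=\varepsilon_0/\mu$ and $t'=T_\infty(1-e^{-\mu t})$. Then $dt'/dt=\varepsilon=\mu(T_\infty-t')$. In the time $t'$, the system is (8) with a $\mu$-slow schedule. Since $T_\infty>CR$, (14) gives $\operatorname{dist}(\hat x(t),X)\to0$. The bound $\|\dot x_v\|\le M\varepsilon_0e^{-\mu t}$ then gives the limit and the rate. ■

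## V. SPARSE SIGNAL RECOVERY FROM GAUSSIAN MEASUREMENTS

In this section, $A$ has independent $\mathcal N(0,1/m)$ entries. All blocks have size $m_0\times n_0$, so that $m=pm_0$ and $n=qn_0$. Fix $1\le s\le n$ and $\eta\in(0,1]$, and put

$$\omega=3+\sqrt{n_0/m_0}.$$

### A. Recovery Guarantee

**Lemma 8:** There are absolute constants $C_0,c_0>0$ with the following property. Suppose that

$$m\ge C_0\eta^{-2}s\ln(en/s),\qquad m_0\ge\max\{C_0\eta^{-2},\ln(pq)\}.\tag{15}$$

Then, with probability at least $1-e^{-c_0\eta^2m}-e^{-m_0}$, all blocks satisfy $\|A_{ij}\|\le\omega/\sqrt p$, and

$$\left|\frac1{\sqrt p}\sum_{i\in U}\|A_ih\|-\kappa\frac{|U|}p\|h\|\right|\le\frac\eta{24}\left(\|h\|+\frac{\|h\|_1}{\sqrt s}\right)\tag{16}$$

for all $U\subseteq\{1,\dots,p\}$ and $h\in\mathbb R^n$. Here $\kappa\ge3/4$ depends only on $m_0$.

*Proof:* Write $A=G/\sqrt m$. An $m_0\times n_0$ standard Gaussian matrix has norm above $\sqrt{m_0}+\sqrt{n_0}+t$ with probability at most $e^{-t^2/2}$ [19]. Taking $t=2\sqrt{m_0}$ and a union bound over the blocks gives the first claim, with failure probability at most $pq\,e^{-2m_0}\le e^{-m_0}$.

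For (16) we use the general matrix deviation inequality [20, Theorem 11.1.5]. It states that if a seminorm $F$ on $\mathbb R^m$ satisfies $F(y)\le L\|y\|$, then

$$\mathbb E\sup_{h\in T}|F(Gh)-\mathbb EF(Gh)|\le C_1L\,\mathbb E\sup_{h\in T}|\langle g,h\rangle|,$$

where $g$ is a standard Gaussian vector and $C_1$ is absolute. For $T=\{h:\|h\|\le1,\ \|h\|_1\le\sqrt s\}$, the last expectation is at most an absolute constant times $\sqrt{s\ln(en/s)}$ [21, Lemma 2.3].

Take $F(y)=\sum_{i\in U}\|y_i\|$ and $L=\sqrt p$. Then $\mathbb EF(Gh)=\kappa|U|\sqrt{m_0}\|h\|$, where $\kappa\sqrt{m_0}$ is the mean norm of a standard Gaussian vector in $\mathbb R^{m_0}$. Comparison with the $L_1$-norm gives $\kappa\ge\sqrt{2/\pi}>3/4$.

Put $\xi=\eta/24$. For large $C_0$, the expected supremum is at most $\frac12\xi\sqrt{pm}$. The supremum is a $\sqrt p$-Lipschitz function of $G$ in the Frobenius norm. By Gaussian concentration, it exceeds $\xi\sqrt{pm}$ with probability at most $e^{-\xi^2m/8}$.

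There are $2^p$ sets $U$, and $2^p\le e^{\xi^2m/16}$ for large $C_0$ by (15). A union bound and division by $\sqrt{pm}$ show that the left side of (16) is at most $\xi$ on $T$. Every $h\ne0$ belongs to $T$ after division by $\|h\|+\|h\|_1/\sqrt s$, which gives (16). ■

**Theorem 2:** Suppose that Assumption 1 and (15) hold. Run RDPNA with the schedule (11) and with

$$\bar A=\frac\omega{\sqrt p},\qquad\tau=\frac{8\sqrt{ps}}\eta,\qquad\gamma=5\tau\bar A,\qquad\Gamma=5\bar AM.$$

With probability at least $1-e^{-c_0\eta^2m}-e^{-m_0}$, the following holds simultaneously for all $x^\circ\in\mathbb R^n$, all noise vectors $e\in\mathbb R^m$ and $b=Ax^\circ+e$. Let $\mathcal B$ be any set that satisfies Assumption 2 with $\phi=1/6$ and

$$|I|\le\frac{1-\eta}2\,p,\qquad\Big(\sum_jf_j^2\Big)^{1/2}\le\frac{\eta\,p}{4\omega(1+5\Delta)}.\tag{17}$$

Then, for every allowed initial state and all Byzantine messages,

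$$\|\hat x(t)-x^\circ\|\le10\,\frac{\sigma_s(x^\circ)}{\sqrt s}+\frac{80}\eta\|e\|+O(e^{-\alpha t}).\tag{18}$$

In particular, if $x^\circ$ is $s$-sparse and $e=0$, then $x^\circ$ is the unique solution of (2), and every honest agent converges exponentially to its block of $x^\circ$.

*Proof:* Work on the event of Lemma 8. Since $\chi=1/4$, the gains satisfy (9). We verify (7) for $X=\{x^\circ\}$. Let $h=x-x^\circ$.

Split the coordinates into the $s$ largest entries of $x^\circ$ and the rest. Since $2p/3\le p_j\le p$,

$$\sum_jp_j(\|x_j\|_1-\|x_j^\circ\|_1)\ge\tfrac23p\|h\|_1-2p\sqrt s\|h\|-2p\,\sigma_s(x^\circ).$$

The triangle inequality and $\sum_i\|e_i\|\le\sqrt p\|e\|$ give

$$\tau\sum_{i\notin I}\big(\|A_ix-b_i\|-\|A_ix^\circ-b_i\|\big)\ge\tau\sum_{i\notin I}\|A_ih\|-2\tau\sqrt p\|e\|.$$

Next, $\|\tilde A_ih\|\le\|A_ih\|+\bar A\sum_{j:(i,j)\in\mathcal B}\|h_j\|$ and $c_j\le\Delta f_j$. By the Cauchy–Schwarz inequality and (17),

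$$W(h)\le\tau\sum_{i\in I}\|A_ih\|+\tau\bar A(1+5\Delta)\sum_jf_j\|h_j\|\le\tau\sum_{i\in I}\|A_ih\|+2p\sqrt s\|h\|.$$

Finally, apply (16) to $I$ and to its complement. Since $p-2|I|\ge\eta p$,

$$\begin{aligned}\tau\Big(\sum_{i\notin I}\|A_ih\|-\sum_{i\in I}\|A_ih\|\Big)&\ge\frac{8p\sqrt s}\eta\Big[\frac{3\eta}4\|h\|-\frac\eta{12}\Big(\|h\|+\frac{\|h\|_1}{\sqrt s}\Big)\Big]\\&=\tfrac{16}3p\sqrt s\|h\|-\tfrac23p\|h\|_1.\end{aligned}$$

When the four estimates are combined, the terms in $\|h\|_1$ cancel. The coefficient of $p\sqrt s\|h\|$ is $16/3-2-2>1$. Thus (7) holds with

$$\rho=p\sqrt s,\qquad\theta=2p\,\sigma_s(x^\circ)+16p\sqrt s\|e\|/\eta,$$

and Theorem 1 ii) gives (18).

If $x^\circ$ is $s$-sparse and $e=0$, apply the same inequality with $\mathcal B=\emptyset$. It gives $\|x\|_1-\|x^\circ\|_1\ge\sqrt s\|x-x^\circ\|$ whenever $Ax=b$, which proves uniqueness. ■

**Corollary 3:** Let $n_0\le m_0$ and $m\le n$. Let the column and row graphs be complete, with weights $1/p$ and $1/q$, respectively. Under (15) with $\eta=0.98$, Theorem 2 applies to every set of at most $p/100$ Byzantine agents.

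*Proof:* These graphs satisfy Assumption 1. We have $\Delta<1$, $\omega\le4$ and $q\ge p$. Hence Assumption 2 holds with $\phi=1/6$. Moreover, $|I|\le p/100$ and $(\sum_jf_j^2)^{1/2}\le p/100<0.98p/96$, which gives (17). ■

*Remark 1:* For fixed $\eta$, the number of measurements in (15) has the order that BP needs for uniform recovery even without faults [22]. A block row may have only logarithmically many measurements, however large $s$ is. Complete graphs are not required. For example, $d$-regular graphs with spectral gap at least $d/2$ and weights $2/d$ have $\Delta=2$, and they allow $d/12$ Byzantine neighbors per honest agent in each graph.

*Remark 2:* Partitioning in both directions matters for this guarantee. On complete graphs with $q=1$ and $m\le n$, condition (17) allows only of order $\sqrt{pm/n}$ Byzantine agents. With square blocks, it allows a constant multiple of $p$.

### B. Optimality of the Fraction One Half

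Consider any deterministic algorithm, on any network, in which the messages and output of agent $(i,j)$ are determined by $(A_{ij},b_i)$, public parameters and the messages it receives. This includes RDPNA with the shares $b_{ij}=b_i/q$ used in [1].

**Theorem 3:** Let $p,q,s\ge2$ and $k=\min\{s,q\}-1$. Assign to each row $i$ a column $j(i)\le k$. Partition the rows into sets $I_1,I_2$, and put $\mathcal B_l=\{(i,j(i)):i\in I_l\}$ for $l=1,2$.

Let $E$ be a measurable set of matrices on which the algorithm succeeds in the following sense. For every $s$-sparse $x^\circ$ with $b=Ax^\circ$, each of the fault sets $\mathcal B_1,\mathcal B_2$, and all Byzantine behavior, every honest agent's output converges to its block of $x^\circ$. Then $\Pr(A\in E)\le1/2$.

*Proof:* Let $x_j$ be a coordinate unit vector for $j\le k$, and zero for $j>k$. Let $w$ be a coordinate unit vector in block $q$, and put $x'=x+\beta w$ with $\beta\ne0$. Both $x$ and $x'$ are $s$-sparse.

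Obtain $A'$ from $A$ by subtracting $\beta(A_iw)x_{j(i)}^T$ from block $(i,j(i))$, for every $i$. Then $A'x'=Ax$. Call this vector $b$.

Let all agents run the algorithm with observations $b$, using the blocks of $A$ in the rows $I_1$ and those of $A'$ in the rows $I_2$. This is a possible execution for the instance $(A,x)$ with fault set $\mathcal B_2$. It is also a possible execution for $(A',x')$ with fault set $\mathcal B_1$. The agents of column $q$ are honest in both cases, but $x_q\ne x'_q$. Hence $A$ and $A'$ cannot both belong to $E$, and

$$\Pr(A\in E)+\Pr(A'\in E)\le1.$$

The map $A\mapsto A'$ is linear and tends to the identity as $\beta\to0$. The law of $A'$ therefore tends to that of $A$ in total variation, which gives $2\Pr(A\in E)\le1$. ■

*Remark 3:* With $|I_1|,|I_2|\le\lceil p/2\rceil$, Theorem 3 shows that no such algorithm tolerates $\lceil p/2\rceil$ Byzantine agents with high probability. Corollary 3 is thus optimal up to its constant.

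For spread-out faults, the constant $1/2$ itself is exact. Take the setting of Corollary 3, and place at most one Byzantine agent in each row, spread evenly over $k$ columns. Then $f_j\le p/k+1$ and $\sum_jf_j^2\le(p/k+1)p$. For each fixed $\eta$, Assumption 2 with $\phi=1/6$ and the second condition in (17) hold once $p$ and $k$ are large. Under (15), Theorem 2 then covers the fraction $(1-\eta)/2$ of the rows, whereas Theorem 3 excludes one half.

## VI. CONCLUSION

We have extended global convergence for block-partitioned BP to networks with Byzantine agents, under a graph condition and the resilience inequality (7). For Gaussian measurements satisfying (15) and faults spread as in Theorem 2, the tolerable fraction of compromised rows can approach the optimal value $1/2$.

The extension has costs that DCPNA-B does not have. RDPNA needs gain conditions, a common smoothing schedule and a zero-sum initialization of $y$. In compromised rows, the Byzantine agents can make $y$ grow linearly, although this does not affect the estimates. The graphs and the fault set are fixed, and the results are theoretical, with no simulations reported. The best constant for faults concentrated in one column, and the best efficiently attainable tolerance for very wide blocks, are left open.
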